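# Maximum Likelihood in the Survival-Sacrifice Model when Onset and Death are Close

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the survival-sacrifice model one observes when an animal dies, whether a tumor killed it, and whether a tumor was present. Gomes, Groeneboom and Wellner expected the joint maximum likelihood estimator (MLE) of the onset and lifetime distributions $F_1,F_2$ to improve on the weighted least squares (WLS) and Kaplan–Meier estimators, mainly when $F_1$ and $F_2$ are nearly equal. We develop the limit theory for that situation. On a bounded interval we assume positive Lipschitz hazards and a smooth tumor prevalence of exact order $\varepsilon_n$, where $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$.

The MLE treats an asymptotically deterministic fraction of the incidental tumors as fatal, and we identify this fraction through a Poisson process. If $\sqrt n\,\varepsilon_n\to\theta\in(0,\infty)$, the MLE of $F_2$ has the Kaplan–Meier limit variance and a strictly positive limit bias. The MLE of $F_1$ then has a non-normal limit, whose second moment is below that of the WLS limit when $\theta$ is small. For the restricted mean time from onset to death, the MLE is efficient if and only if $\varepsilon_n\gg n^{-1/5}$, and it returns half the true value if $\varepsilon_n\ll n^{-1/2}$.

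The same mechanism operates at fixed distributions. For each $\kappa\in(1/3,1/2)$ we give one, with exponential lifetimes and sacrifice times, at which the MLE of the mean time from onset to death has exact rate $n^{-\kappa}$, while the WLS estimator is $\sqrt n$-consistent. Throughout, both estimators of $F_1$ are taken as small as possible where the data leave them undetermined.

**AMS subject classifications:** 62G20, 62N02.

**Keywords and phrases:** survival-sacrifice model, MLE, Kaplan–Meier estimator, Poisson limit, phase transition, smooth functionals.

## 1. Introduction

Let $T_1\le T_2$ be the time at which an animal develops an occult tumor and the time at which the tumor would kill it. Their distribution functions are $F_1\ge F_2$, and $S_i=1-F_i$. An independent time $T_0\sim G$ marks death from any other cause, which we call sacrifice. We assume that $F_2$ and $G$ are continuous. The data are $n$ independent copies of
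$$(Y,\Delta_1,\Delta_2)=(T_0\wedge T_2,\ 1_{\{T_1\le T_0\}},\ 1_{\{T_2\le T_0\}}).$$
A tumor is *fatal* if $\Delta_2=1$ and *incidental* if $(\Delta_1,\Delta_2)=(1,0)$. The MLE $(\hat F_1,\hat F_2)$ maximizes
$$\sum_{\text{no tumor}}\log S_1(Y_i)+\sum_{\text{incidental}}\log\{S_2(Y_i)-S_1(Y_i)\}+\sum_{\text{fatal}}\log\{S_2(Y_i-)-S_2(Y_i)\}\tag{1.1}$$
over pairs of survival functions with $S_1\le S_2$.

The model goes back to [4], [14] and [17]. Van der Laan, Jewell and Peterson [19] proposed the Kaplan–Meier estimator $\tilde F_2$ together with a WLS estimator $\tilde F_1$, and reported that this pair outperforms the MLE. Efficiency of such simple estimators for smooth functionals was studied in [18], and the cube root limit of $\tilde F_1$ was found in [7]. Pseudo likelihood estimators are treated in [8] and [15].

Gomes, Groeneboom and Wellner [9] showed that the MLE had been computed incorrectly in [19]. They characterized the true MLE and proved it consistent. They also expected it to be the better estimator of both $F_1$ and $F_2$, chiefly when the two are nearly equal. We know of no published limit theory that decides this question.

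Table 4 of [9] contains a clue. Subtracting its columns gives the average estimates of $E(T_2-T_1)=1$. For $n=100$, $1000$ and $5000$ these are $1.002$, $0.999$ and $0.998$ for the WLS pair, but $0.861$, $0.944$ and $0.972$ for the MLE. We identify a mechanism that produces a shortfall of this kind.

Let $h$ and $k$ be the hazard rates of $T_2$ and $T_0$, and $f_2$ and $g$ their densities. Let $p=(F_1-F_2)/S_2$ be the tumor prevalence among living animals. We consider two models.

**Model A (a rapidly lethal disease).** $F_2$ and $G$ are fixed, and $h,k$ are positive and Lipschitz on $[0,\tau]$. On this interval $p=\varepsilon_n\pi_n$, where $\varepsilon_n\to0$, $n\varepsilon_n\to\infty$, and the $\pi_n$ are uniformly Lipschitz and converge to a strictly positive function $\pi$. Estimation takes place at a fixed $t\in(0,\tau)$.

An example is $T_1=(T_2-\varepsilon_nQ)_+$, with $Q>0$ bounded and independent of $T_2$, if $h$ is Lipschitz on a slightly longer interval.

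**Model B (a fixed distribution).** The hazards $h,k$ are constant, and $p(s)=p_0e^{-\gamma s}$. Here $0<h<k<h+\gamma$, and $p_0>0$ is sufficiently small in terms of $h,k,\gamma$.

The behavior of the MLE near time $s$ is governed by
$$\lambda_n(s)=\{F_1(s)-F_2(s)\}\sqrt{n\,g(s)/f_2(s)}.$$
For the points $\xi_1<\xi_2<\cdots$ of a Poisson process of rate $\lambda$ on $(0,\infty)$, define
$$V_\lambda=\operatorname*{argmax}_{v\ge0}\Big\{\sum_{\xi_i\le v}\frac1{\xi_i}-v\Big\},\qquad 
\tilde V_\lambda=\operatorname*{argmax}_{v\ge0}\Big\{\sum_{\xi_i\le v}1-\frac{v^2}2\Big\},\qquad 
\rho(\lambda)=1-\frac{EV_\lambda}{\lambda}.\tag{1.2}$$
Our central result, Theorem 5.1, says that the MLE converts a fraction $\rho(\lambda_n(s))$ of the incidental tumors near $s$ into fatal ones. The fraction is positive, tends to $1/2$ as $\lambda\to0$, and is of order $\lambda^{-4/3}$ as $\lambda\to\infty$.

Write $\mu_t=\int_0^t(F_1-F_2)\,ds$ for the restricted mean time from onset to death. In Model A we obtain the following.

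| Prevalence | Order of $\hat F_2(t)-\tilde F_2(t)$ | Limit law of $\hat F_1(t)$ | MLE of $\mu_t$ |
|---|---|---|---|
| $n^{-1}\ll\varepsilon_n\ll n^{-1/2}$ | $\varepsilon_n$ | normal | half the true value |
| $\varepsilon_n\sim\theta n^{-1/2}$ | $n^{-1/2}$ | normal plus a multiple of $V_\lambda$ | too small by a fixed factor |
| $n^{-1/2}\ll\varepsilon_n=O(n^{-1/5})$ | $n^{-2/3}\varepsilon_n^{-1/3}$ | Chernoff | ratio-consistent, not efficient |
| $n^{-1/5}\ll\varepsilon_n\ll1$ | $n^{-2/3}\varepsilon_n^{-1/3}$ | Chernoff | efficient |

In Model B, $\lambda_n(s)$ passes through the critical range for every large $n$, and this makes the MLE of $E(T_2-T_1)$ converge more slowly than $n^{-1/2}$.

Several ingredients have antecedents. Product-limit estimators with risk sets shifted by Lagrange multipliers occur in [6]. Our localization follows the pattern of [11] and [13], and Lemma 5.2 adapts the switch relation of [10]. The distance from a cumulative process to its convex hull was studied in [21] and [5]. Poisson limits are known for the Grenander estimator at zero [1], and other phase transitions for isotonic estimators were found in [16] and [12].

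Sections 2 and 3 derive a balance equation for each estimator. Section 4 gives local bounds, and Section 5 finds the local limits and the converted fraction. Sections 6 and 7 apply these to distribution functions and smooth functionals, and Section 8 concludes.

## 2. The weighted least squares estimator

Let $N_0$, $N_1$ and $N_2$ be the counting measures of the observed times of sacrifices (with or without tumor), incidental tumors and fatal tumors. Put $R(s)=\#\{i:Y_i\ge s\}$ and $m=ER=nS_2(1-G)$. The three measures have intensities $mk$, $mkp$ and $mh$, and $\lambda_n=p\sqrt{mk/h}$.

At the sacrifice times, the WLS estimator $\tilde S_1$ is the nonincreasing function minimizing
$$\sum_{i:\Delta_{2,i}=0}\{(1-\Delta_{1,i})\tilde S_2(Y_i)-S_1(Y_i)\}^2/\tilde S_2(Y_i)^2 .$$
The min-max formula of isotonic regression [2] gives $\tilde S_1\le\tilde S_2$ at these times.

A star stands for either a hat or a tilde, and a subscript minus denotes a left limit. All estimated survival functions are right-continuous step functions that start at one and jump only at observation times. Neither criterion involves $S_1$ at the time $y$ of a fatal tumor. There we take the largest admissible value,
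$$S_1^*(y)=\min\{S_1^*(y-),S_2^*(y)\}.$$
By the MLE we mean any maximizer of (1.1) with this convention.

On $[0,\max Y_i)$ we have $S_2^*>0$. There we define $p^*=1-S_1^*/S_2^*$ and $d\Lambda^*=dF_2^*/S^*_{2-}$. The *knots* are $0$ and the jump points of $S_1^*$. A *block* is an interval $[a,b)$ from one knot to the next. Directly from the definitions,
$$dp^*\ge-(1-p^*)\,d\Lambda^*,\quad\text{with equality off the knots.}\tag{2.1}$$

**Lemma 2.1.** *For the WLS estimator there are a step function $\Gamma\ge0$ and a measure $K\ge0$ such that $\Gamma(a-)=0$ at each knot $a$, and*
$$dN_1-p^*\,dN_0=d\Gamma+dK.\tag{2.2}$$
*Moreover, for each knot $b$ and each $s<b$,*
$$N_1(s,b)\le\frac{S_2^*(s)}{S_2^*(b-)}\Big(\sup_{(s,b)}p^*\Big)N_0(s,b).\tag{2.3}$$

*Proof.* The weighted residual at a sacrifice is $-(\Delta_1-\tilde p)/\tilde S_2$. In a nonincreasing regression, the partial sums of weighted residuals are nonpositive and vanish at the end of each level set [2]. Hence
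$$\tilde M(s)=\int_{[0,s]}(dN_1-\tilde p\,dN_0)/\tilde S_2$$
is nonnegative and vanishes just before each knot. The product rule gives (2.2) with
$$\tilde\Gamma=\tilde S_2\tilde M,\qquad d\tilde K=\tilde\Gamma_-\,d\tilde\Lambda.$$
Inequality (2.3) follows from $\tilde M(b-)\le\tilde M(s)$. ∎

## 3. A product-limit representation of the MLE

**Theorem 3.1.** *There is a step function $M\ge0$, with $M(a-)=0$ at each knot $a$ of the MLE, such that*
$$dM\ge-dN_0,\qquad \hat p\,dM=dN_1-\hat p\,dN_0,\qquad (R-M_-)\,d\hat\Lambda=dN_2.\tag{3.1}$$

*Proof.* Label the observations so that $Y_1<\dots<Y_n$. Let $A_j,B_j,D_j$ be the indicators of no tumor, an incidental tumor and a fatal tumor. Put $u_j=\hat S_1(Y_j)$, $v_j=\hat S_2(Y_j)$, $v_0=1$ and $u_{n+1}=0$. The constraints are
$$u_j\le u_{j-1}\ \ (2\le j\le n+1),\qquad v_j\le v_{j-1},\quad u_j\le v_j\ \ (1\le j\le n).$$
They are linear, so they have Lagrange multipliers $\alpha_j,\beta_j,\nu_j\ge0$. Set $\alpha_1=0$, $e_j=\beta_j+D_j/(v_{j-1}-v_j)$ and $e_{n+1}=0$, reading $0/0$ as $0$. Stationarity means
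$$\frac{A_j}{u_j}-\frac{B_j}{v_j-u_j}-\nu_j+\alpha_{j+1}-\alpha_j=0,\qquad \frac{B_j}{v_j-u_j}+\nu_j+e_{j+1}-e_j=0.$$

Let $M=0$ before $Y_1$ and $M(Y_j)=\alpha_{j+1}u_j$. By complementary slackness, $M(Y_n)=0$ and $M(Y_j-)=\alpha_ju_j$, which vanishes at knots. Multiplying the first equation by $u_j$ gives
$$\Delta M(Y_j)=B_ju_j/(v_j-u_j)-A_j+\nu_ju_j .$$
Since $\nu_j\hat p(Y_j)=0$, the first two relations in (3.1) follow.

Adding $u_j$ times the first equation to $v_j$ times the second, and using $e_j(v_{j-1}-v_j)=D_j$, we get
$$1+\Delta M(Y_j)+e_{j+1}v_j-e_jv_{j-1}=0.$$
Summation over $j\ge i$ gives $e_iv_{i-1}=R(Y_i)-M(Y_i-)$. Multiplication by $1-v_i/v_{i-1}$ gives the third relation. ∎

**Corollary 3.1.** *Lemma 2.1 holds for the MLE, with $\hat\Gamma=\hat pM$ and $d\hat K=(1-\hat p)M_-\,d\hat\Lambda$. Furthermore,*
$$d\hat\Lambda-d\tilde\Lambda=\frac{M_-\,d\hat\Lambda}{R}\ge0,\qquad\text{so that}\qquad d\hat K=(1-\hat p)R\,(d\hat\Lambda-d\tilde\Lambda).\tag{3.2}$$

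*Proof.* We have $\hat p\,dM=d\hat\Gamma-M_-\,d\hat p$, and (2.1) is an equality wherever $M_->0$. This gives (2.2). The jump of $M$ at an incidental tumor is $1/\hat p-1$, and $dM\ge-dN_0$ elsewhere, so $M(b-)\le M(s)$ gives (2.3). Finally, (3.2) follows from (3.1) and $d\tilde\Lambda=dN_2/R$. ∎

Thus $\hat K$ has two meanings. By (2.2) it counts incidental tumors missing from the fit, and by (3.2) it counts fatal tumors added to the fit.

For either estimator, each knot $a$ and each $s\ge a$, (2.2) gives
$$\Gamma(s)+K[a,s]+\int_{[a,s]}p^*\,dN_0=N_1[a,s].\tag{3.3}$$
Taking $s=a$ shows that $p^*(a)=0$ at a knot that is a tumor-free sacrifice. At a knot that is a fatal tumor, the same holds by our convention. Hence *every block on which $p^*$ is not identically zero starts with an incidental tumor.*

**Example 3.1.** Let three animals show, in this order, an incidental tumor, a fatal tumor and no tumor. The likelihood reduces to $(1-u)^2u$, so $\hat S_2$ falls to $1/3$, whereas $\tilde S_2$ falls to $1/2$. The risk set of size 2 has been reduced by $M=1/2$.

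## 4. Local bounds

The distributions may now depend on $n$, subject to the following condition.

**(H)** There are $c_0>0$ and integers $\tau_n\ge1$ such that, on $[0,\tau_n+4]$,
$$c_0\le h,k\le1/c_0,\qquad m\ge n^{c_0},\qquad 0<p\le\varepsilon_0,$$
and $h$, $k$ and $\log p$ are Lipschitz with constant $1/c_0$. Here $\varepsilon_0>0$ depends only on $c_0$ and is small enough for the proofs below.

Throughout, $n$ is large and $c,C$ are positive constants that do not depend on $n$ or on the location in time. Over bounded distances $m$ and $p$ change by bounded factors, so we omit their arguments in estimates.

Let $\Omega_n$ be the event that
$$|N_i(I)-EN_i(I)|\le\log n\,\sqrt{EN_i(I)}+\log^2n\tag{4.1}$$
for $i=0,1,2$ and all intervals $I$. Bernstein's inequality, applied to the $O(n^2)$ intervals with ends on a grid of $EN_i$-mesh one, shows that $P(\Omega_n)\to1$. Put $\ell=\log^3n$. On $\Omega_n$, uniformly on $[0,\tau_n+4]$,
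$$N_i(I)=(1+o(1))EN_i(I)+O(\ell),\qquad R=(1+o(1))m.$$
We write $\bar EX=E(X1_{\Omega_n})$, and use the scales
$$\eta=(p+\ell/m)^{1/2},\qquad\delta=(p/m)^{1/3}.$$
Note that $\delta/p\asymp\lambda_n^{-2/3}$ and $m\delta^2\asymp\lambda_n^{2/3}=o(\sqrt{mp})$.

**Lemma 4.1.** *Under (H), the following hold on $\Omega_n$ for both estimators.*

*(a) A block starting in $[0,\tau_n+2]$ has length at most $C\eta\le1/4$. If it contains $i\ge1$ incidental tumors, its length is also at most $C\sqrt{i/m}$. For the MLE, $M\le Cm\eta$ on the block.*

*(b) If $s\le t\le\tau_n+2$ and $t-s\le2$, then both $\Lambda^*(s,t]$ and $\log\{S_2^*(s)/S_2^*(t)\}$ equal*
$$\{1+O(\eta)+o(1)\}\int_s^th+O(\ell/m).\tag{4.2}$$
*The negative variation of $p^*$ on $[s,t]$ is at most $C(t-s+\ell/m)$.*

*(c) On $[0,\tau_n+1]$ we have $p^*\le C\eta$. If $s\le t\le\tau_n+1$ lie in one block, then*
$$p^*(s)-p^*(t)=\{1+O(\eta)+o(1)\}h(s)(t-s)+O(\ell/m).\tag{4.3}$$

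*Proof.* Let the block start at $a$, and let $L$ be the minimum of its length and 1. Suppose that $L\ge C\ell/m$ for a large $C$, since otherwise both length bounds hold. By (2.1), $p^*\ge0$ and $d\Lambda^*\ge d\tilde\Lambda$, we have $p^*\ge cL$ on $[a,a+L/2]$. Then (3.3) gives
$$cmL^2\le N_1[a,a+L/2]\le C(mp+\ell).$$
This proves both length bounds. If the block ends at $b$, then (3.1) gives $M(s)\le N_0(s,b)\le Cm\eta$ on it. Thus $M_-/R=O(\eta)$, and (b) follows from (3.1) and (2.1).

Next let $z=p^*(a)$ at a knot $a\le\tau_n+1$. Unless $z\le C\ell/m$, part (b) gives $p^*\ge z/2$ on $[a,a+cz]$. Then (3.3) gives $cmz^2\le C(mp+\ell)$. Hence $p^*\le C\eta$, and (4.3) follows from (2.1) and (4.2). ∎

**Lemma 4.2.** *Assume (H). Let $t\le\tau_n$ satisfy $m(t)p(t)\ge1$, and let $[a,b)$ be the block containing $t$. Each of the variables*
$$\frac{b-a}\delta,\qquad\frac{(p^*-p)_+(t)}\delta,\qquad 1_{\{t\ge\delta\}}\frac{(p-p^*)_+(t)}\delta,\qquad\frac{\Gamma(t)}{m\delta^2},\qquad\frac{pM(t)}{m\delta^2}$$
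*satisfies $\bar E(\cdot)^{5/4}\le C$. The last variable refers to the MLE.*

*Proof.* The assumption implies $\ell/m=o(\delta)$. Put
$$D(I)=N_1(I)-\int_Ip\,dN_0.$$
Given the pairs $(Y_i,\Delta_{2,i})$, this is a sum of independent centered variables. Fix a small $c_1>0$. Call a radius $r=2^i\delta\le1$, $i\ge0$, *bad* if $|D(I)|>c_1mr^2$ for some interval $I\subset[t-r,t+r]$. When (4.1) holds for $N_0$, Kolmogorov's inequality bounds the conditional probability of this by $Cmpr/(mr^2)^2=C(\delta/r)^3$.

Let $r_0$ be twice the largest bad radius, or $\delta$ if there is none. Then
$$P(r_0>x\delta,\ \Omega_n)\le Cx^{-3}.$$
It suffices to bound all five variables by $C(r_0/\delta)^2$. This is trivial if $r_0>1/8$, so assume $r_0\le1/8$. For $r_0\le r\le1/2$, every interval $I\subset[t-r,t+r]$ satisfies $|D(I)|\le4c_1mr^2$.

Suppose that $L=b-a\ge r_0$. By (4.3) and $|p'|\le C\varepsilon_0$, the function $p^*-p$ decreases on the block at rate at least $c$, up to an error $o(L)$. If it is nonnegative at the midpoint, it exceeds $cL$ on the first quarter $I$, and (3.3) gives $D(I)\ge cmL^2$. Otherwise it is below $-cL$ on the last quarter $I$. The ratio in (2.3) is then $1+O(L)$ and $p\le\varepsilon_0$, so (2.3) gives $D(I)\le-cmL^2$. Both are impossible for small $c_1$. Hence $b-a<r_0$.

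By Lemma 4.1(b), $p^*-p\ge p^*(a)-p(t)-Cr_0$ on $[a,a+r_0]$. Applying (3.3) to this interval gives
$$p^*(t)\le p^*(a)\le p(t)+Cr_0.$$
Now put $s=(b-r_0)_+\le a$. On $(s,b)$ we have $p^*\le p^*(b-)+Cr_0$. So (2.3) and the bound on $D(s,b)$ give
$$\{p(t)-p^*(b-)\}\,N_0(s,b)\le Cmr_0^2.\tag{4.4}$$
If $t\ge\delta$, then $N_0(s,b)\ge cm\delta$, which bounds the third variable. Since $p^*\ge p^*(b-)$ on the block, (3.3) and (4.4) give
$$\Gamma(t)\le D[a,t]+\int_{[a,t]}(p-p^*)\,dN_0\le Cmr_0^2.$$
Finally, if $\hat p(t)\ge p(t)/2$, then $M(t)\le2\hat\Gamma(t)/p(t)$. Otherwise (4.4) gives $M(t)\le N_0(t,b)\le Cmr_0^2/p$. ∎

A *window* is an interval $J=[j,j+1)\subset[0,\tau_n]$ with $j$ an integer, and we write $J^+=[j-1,j+1)$. A *weight* is a nonrandom function $w>0$ on $J$ with $w(j)=1$ and $\log w$ Lipschitz, uniformly in $n$ and $j$. Put
$$U=\int_Jw\,p^*\,d(N_0-EN_0),\qquad v=\min\{1,\ \eta(1+N_1(J))\}.$$

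**Lemma 4.3.** *Under (H), parts (a) and (b) hold on $\Omega_n$.*

*(a) We have $K(J)\le N_1(J^+)$ and $\int_J\Gamma\,ds+\tilde K(J)\le C\eta N_1(J^+)$. Also*
$$m\int_Jp^*ds\le C\{N_1(J^+)+v\log^2n\},\qquad|U|\le C\log n\sqrt{vN_1(J^+)}+Cv\log^2n.$$

*(b) We have $\tilde K(J)\le C\int_J\tilde\Gamma\,ds+C\ell^2$, and*
$$\int_Jw\,d\hat K=\{1+O(\eta)+o(1)\}\int_JwMh\,ds+O(\ell^2).$$

*(c) If $mp\ge1$ on $J$, then $\bar E|U|\le C\sqrt{mp}\,(p^{1/2}+\lambda_n^{-1/3})$.*

*Proof.* (a) Apply (3.3) from the last knot at or before $j$. This gives $K(J)+\int_Jp^*dN_0\le N_1(J^+)$. On each block, $\Gamma$ is at most the number of incidental tumors seen so far in that block. The block has Lebesgue measure and $\tilde\Lambda$-measure at most $C\eta$, which proves the second bound.

The function $p^*$ increases only at incidental tumors, by at most $C\eta$, and its negative variation on $J$ is bounded. So the supremum plus the total variation of $wp^*$ on $J$ is at most $Cv$. The same bound therefore holds for the integral over $x>0$ of the number of components of $\{wp^*>x\}$. Apply (4.1) to each component, integrate over $x$, and use the Cauchy–Schwarz inequality. This gives
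$$|U|\le C\log n\Big(vm\int_Jp^*ds\Big)^{1/2}+Cv\log^2n.$$
Together with $cm\int_Jp^*ds\le CN_1(J^+)+|U|$, this proves the remaining two bounds.

(b) Divide $J$ into equal cells of length of order $\ell^2/m$. By (4.2), the $\hat\Lambda$-mass of a cell is $\{1+O(\eta)+o(1)\}h$ times its length. Since $dM\ge-dN_0$, the values of $M$ and $M_-$ on one cell exceed those on the next by at most $C\ell^2$. Compare the integral against $\hat\Lambda$ on each cell with the Lebesgue integrals on the following and the preceding cell. This gives the upper and the lower bound, since the two end cells contribute $O(\ell^2)$. For $\tilde K$ argue in the same way, using $\tilde\Gamma\le Cm$ and $\tilde\Gamma(s)\le C\{\tilde\Gamma(s')+N_0(s,s']\}$ for $s\le s'\le s+1$.

(c) The integral $\int_Jwp\,d(N_0-EN_0)$ has standard deviation at most $Cp\sqrt m$. For the rest, divide $J$ into cells $[s,s')$ of length of order $\delta$ and at least $\max_J\delta$. By Lemma 4.1(b), the supremum plus the variation of $w(p^*-p)$ on a cell is at most
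$$C\{|p^*-p|(s)+|p^*-p|(s')+\delta\}.$$
By Lemma 4.2 this has $L^{5/4}$ norm $O(\delta)$ on $\Omega_n$, except for a cell starting at $0$, where it is $O(1)$. The supremum of $|N_0(I)-EN_0(I)|$ over subintervals of a cell has $L^5$ norm $O(\sqrt{m\delta})$, by the maximal inequality for VC classes [20, Theorem 2.14.1]. Partial integration, Hölder's inequality and summation over cells give the bound $C\sqrt{m\delta}\asymp\sqrt{mp}\,\lambda_n^{-1/3}$. ∎

## 5. Local limits and the converted fraction

Denote the two processes maximized in (1.2) by $H$ and $\tilde H$. Both tend to $-\infty$, and their values at $0,\xi_1,\xi_2,\dots$ are almost surely distinct. So the maximizers are unique.

**Lemma 5.1.** *We have $V_\lambda\le\tilde V_\lambda$ and $0<EV_\lambda<E\tilde V_\lambda$. All moments of both variables are finite and continuous in $\lambda$. For $q=1,2$, as $\lambda\to0$,*
$$EV_\lambda^q=\frac{\lambda}{q+1}+O(\lambda^2),\qquad E\tilde V_\lambda^q=\frac{2^{(q+1)/2}\lambda}{q+1}+O(\lambda^2).$$

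*Proof.* We have $dH(v)=v^{-1}d\tilde H(v)$, and $v^{-1}$ is decreasing. Partial integration therefore gives $H(v)<H(\tilde V_\lambda)$ for $v>\tilde V_\lambda$, so $V_\lambda\le\tilde V_\lambda$.

The equality $\tilde V_\lambda=\xi_i$ requires $\xi_i\le\sqrt{2i}$, which has probability at most $(\lambda\sqrt{2i})^i/i!$. Hence all moments are bounded, locally uniformly in $\lambda$. Continuity follows by rescaling a single unit-rate process and using uniqueness of the maximizers.

As $\lambda\to0$, the event $\mathcal E=\bigcup_{i\ge2}\{\xi_i\le\sqrt{2i}\}$ has probability $O(\lambda^2)$ and contributes $O(\lambda^2)$ to the moments. Outside $\mathcal E$,
$$V_\lambda=\xi_11_{\{\xi_1<1\}},\qquad\tilde V_\lambda=\xi_11_{\{\xi_1<\sqrt2\}},$$
which gives the expansions. For every $\lambda$, the events $\{\xi_1<1\}$ and $\mathcal E^c\cap\{1<\xi_1<\sqrt2\}$ have positive probability. This gives the strict inequalities. ∎

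**Lemma 5.2.** *Assume (H), let $t=t_n\in[c,\tau_n-c]$, and suppose $\lambda_n(t)\to\lambda\in(0,\infty)$. Then*
$$\lambda_n(t)\,\hat p(t)/p(t)\to_dV_\lambda,\qquad\lambda_n(t)\,\tilde p(t)/p(t)\to_d\tilde V_\lambda.$$
*The limits along two such sequences that stay a positive distance apart are independent. In Model A, for fixed $t$, they are also independent of the limit of $\sqrt n(\tilde F_2-F_2)(t)$.*

*Proof.* Evaluate $m,h,k,p$ at $t$ and put $\omega=(mkh)^{-1/2}$. Then $h\omega=p/\lambda_n$ and $\omega\asymp\delta$. Use the coordinate $u=(s-t)/\omega$. In this coordinate $N_1$ converges in distribution to a Poisson process $N$ of rate $\lambda$ on $\mathbb R$, and $h\omega N_0$ converges to Lebesgue measure. The ends of the block $[a,b)$ containing $t$ are tight, by Lemma 4.2.

Fix $x>0$ and define the nonincreasing function
$$q(s)=1-(1-h\omega x)\hat S_2(t)/\hat S_2(s).$$
By (4.2), $q/(h\omega)\to x-u$ locally uniformly. On $\{q>0\}$ define $\Phi_n$ by
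$$\Phi_n(t)=0,\qquad d\Phi_n=h\omega\,(dN_1/q-dN_0).$$
Monotonicity of $\hat S_1$ and (3.1) give two alternatives.

* If $\hat p(t)\ge h\omega x$, then $\hat p\ge q$ from $a$ on. Thus $d\Phi_n\ge h\omega\,dM$ there, as long as $q>0$. So $\Phi_n(a-)\le\Phi_n(s)$ for all $s\ge t$ with $q(s)>0$.
* If $\hat p(t)<h\omega x$, then $0\le\hat p<q$ on $[0,b)$, and $d\Phi_n\le h\omega\,dM$ there. So $\Phi_n(b-)\le\Phi_n(s)$ for all $s\le t$.

The limit of $\Phi_n$ is
$$\Phi(u)=\int_0^u\Big\{\frac{N(dv)}{x-v}-dv\Big\},\qquad u<x.$$
Almost surely $N$ has no point at $-T$, $0$ or $x$. So the infima of $\Phi_n$ over $\{-T\le u\le0\}$ and over $\{u\ge0,\ q>0\}$ converge, jointly with the point process, to the infima of $\Phi$ over $[-T,0]$ and $[0,x)$.

Construct $H$ and $V_\lambda$ from the points $x-v$, where $v<x$ runs through $N$. Then $\Phi(u)=H(x)-H(x-u)$ at continuity points. If $x<V_\lambda<T$, the first infimum is strictly smaller, which excludes the second alternative. If $V_\lambda<x$, the second infimum is strictly smaller, which excludes the first alternative provided $a>t-\omega T$. Letting $T\to\infty$, we find that $1\{\hat p(t)\ge h\omega x\}$ converges to $1\{V_\lambda>x\}$, jointly with the point process.

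For the WLS estimator, define $q$ with $\tilde S_2$, take $d\Phi_n=\tilde S_2(t)(dN_1-q\,dN_0)/\tilde S_2$, and compare with $\tilde S_2(t)\,d\tilde M$. The same two alternatives hold, and the limit is $\tilde H(x)-\tilde H(x-u)$.

The local point processes at separated times have independent limits. In Model A, $\sqrt n(\tilde F_2-F_2)(t)$ is a normalized sum of bounded i.i.d. variables, up to $o_p(1)$ [3]. Each observation enters a bounded part of the local point process with probability $O(1/n)$. The joint characteristic function therefore factorizes in the limit. ∎

Let $W$ be two-sided Brownian motion and $\Psi$ the greatest convex minorant of $W(u)+u^2$. Put $\zeta=-\Psi(0)>0$. It is known [10, 11] that $\Psi'(0)$ exists almost surely and is distributed as $2Z$, where $Z=\operatorname{argmin}\{W(u)+u^2\}$ has Chernoff's distribution.

**Lemma 5.3.** *Assume (H), let $t=t_n\in[c,\tau_n-c]$, and suppose $p(t)\to0$ and $\lambda_n(t)\to\infty$. For both estimators, with all functions evaluated at $t$,*
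$$\Gamma/(2\lambda_n^2)^{1/3}\to_d\zeta,\qquad\{mk/(4ph)\}^{1/3}(p^*-p)\to_dZ.$$
*The limits along two such sequences that stay a positive distance apart are independent.*

*Proof.* Now take $\omega=\{4p/(mkh^2)\}^{1/3}\asymp\delta$, and put
$$z=\sqrt{mkp\omega}=mkh\omega^2/2=(2\lambda_n^2)^{1/3}.$$
Let $W_n(u)=z^{-1}\int_t^{t+\omega u}dD$. Since $z\to\infty$, the invariance principle, applied conditionally on the $(Y_i,\Delta_{2,i})$, gives $W_n\to_dW$. The limits at separated times are independent.

Define the nondecreasing function
$$\phi_n(u)=\frac2{h\omega}\Big\{1-\frac{S_1^*(t+\omega u)}{S_2^*(t)}-p(t)\Big\}.$$
By Lemma 4.1, locally uniformly,
$$\frac2{h\omega}(p^*-p)(t+\omega u)=\phi_n(u)-2u+o_p(1).$$
Lemma 4.2 and monotonicity show that $\phi_n=O_p(1)$ on compact sets. Thus $p^*/p\to_p1$ uniformly on such sets. Lemma 4.2 at the left end of the range, together with (2.2) and $K\ge0$, gives $\sup\Gamma=O_p(z)$ there. The definitions of $\hat K$ and $\tilde K$ now show that $K$ has mass $O_p(z\omega/p)=o_p(z)$ on this range.

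Integrating (2.2) and dividing by $z$, we obtain, locally uniformly,
$$W_n(u)+u^2=\Psi_n(u)+\Gamma(t+\omega u)/z+o_p(1),\qquad\Psi_n(u)=\int_0^u\phi_n-\Gamma(t)/z.$$
The function $\Psi_n$ is convex and is linear between knots. Up to $o_p(1)$, it lies below $W_n(u)+u^2$ and touches it at the knots. If the knots adjacent to $u$ lie in $(-T,T)$, then $\Psi_n(u)$ is therefore within $o_p(1)$ of the greatest convex minorant of $W_n(u)+u^2$ on $[-T,T]$. These knots are tight by Lemma 4.2. So $\Psi_n\to_d\Psi$ in finite-dimensional distributions, and convexity gives $\phi_n(0)\to_d\Psi'(0)$. ∎

**Theorem 5.1.** *(a) Assume (H). Let $J=[j,j+1)$, $j=j_n$, be windows with $p(j)\to0$ and $m(j)p(j)\to\infty$, and let $w=w_n$ be weights. Then*
$$\int_Jw\,d\hat K=(1+o_p(1))\int_Jw\,\rho(\lambda_n)\,mkp\,ds.$$

*(b) We have $E\tilde V_\lambda=\lambda$ and $E\zeta<\infty$. The function $\rho$ is continuous, $0<\rho<1$, and*
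$$\rho(0+)=\tfrac12,\qquad\rho(\lambda)\sim2^{1/3}E\zeta\cdot\lambda^{-4/3}\quad(\lambda\to\infty).$$

*Proof.* We may pass to a subsequence along which $\lambda_n(j)$ converges in $[0,\infty]$. By the Arzelà–Ascoli theorem, we may also assume that $h$, $k$, $w$, $m/m(j)$ and $p/p(j)$, shifted from $J$ to $[0,1)$, converge uniformly.

We use the following law of large numbers. Suppose that $X_n(s)$, $0<s<1$, are uniformly bounded in $L^{5/4}$, and that for $s\ne s'$ the pair $(X_n(s),X_n(s'))$ converges in distribution to independent variables $X(s),X(s')$. Then $\int_0^1X_n\to_p\int_0^1EX(s)\,ds$. To see this, truncate $X_n$ and apply bounded convergence to the first two moments of the integral.

We also use a test model, with $h=k=1$, $\tau_n=1$ and $p(s)=\lambda n^{-1/2}e^s$ on $[0,5]$. In this model $\lambda_n\equiv\lambda$.

*Case 1: $\lambda_n(j)$ has a finite positive limit.* Here $\delta\asymp p$. Write $V^*$ for $V$ or $\tilde V$. Lemmas 4.2 and 5.2 and the law of large numbers give
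$$\int_Jw\,p^*mk\,ds=\int_Jw\,\frac{EV^*_{\lambda_n}}{\lambda_n}\,mkp\,ds+o_p(mp).$$
By (2.2),
$$\int_Jw\,dK=\int_Jw\,dN_1-\int_Jw\,p^*mk\,ds-U-\int_Jw\,d\Gamma.$$
The first term is $\int_Jw\,mkp\,ds+o_p(mp)$. The last two are $o_p(mp)$, by Lemma 4.3(c), partial integration and Lemma 4.2. Hence
$$\int_Jw\,dK=\int_Jw\,(1-EV^*_{\lambda_n}/\lambda_n)\,mkp\,ds+o_p(mp).\tag{5.1}$$
Lemma 4.3(a) gives $\tilde K(J)=o_p(mp)$. So (5.1), applied to the test model, shows that $E\tilde V_\lambda=\lambda$. By Lemma 5.1, $\rho$ is therefore continuous, with $0<\rho<1$ and $\rho(0+)=1/2$. For the MLE, (5.1) is now the assertion of (a).

*Case 2: $\lambda_n(j)\to\infty$.* By Lemma 5.3 and $M=\hat\Gamma/\hat p$, at each point $j+s$ with $0<s<1$,
$$\frac{Mh}{\lambda_n^{-4/3}mkp}\to_d2^{1/3}\zeta.$$
These variables are bounded in $L^{5/4}$ on $\Omega_n$ by Lemma 4.2, so $E\zeta<\infty$. The denominator is of order $(m/p)^{1/3}\gg\ell^2$. The law of large numbers and Lemma 4.3(b) give
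$$\int_Jw\,d\hat K=(1+o_p(1))\,2^{1/3}E\zeta\int_Jw\,\lambda_n^{-4/3}mkp\,ds.\tag{5.2}$$

Take any sequence $\lambda^{(i)}\to\infty$. By Case 1, we can choose increasing $n_i$ with $\lambda^{(i)}/\sqrt{n_i}\to0$ such that, in the test model with these parameters,
$$\hat K(J)/\{\rho(\lambda^{(i)})EN_1(J)\}\to_p1.$$
Relation (5.2) applies along the same sequence. Comparing the two proves the last assertion of (b). With that assertion, (5.2) becomes (a).

*Case 3: $\lambda_n(j)\to0$.* By (3.3), each block $B$ satisfies
$$\hat K(B)=N_1(B)-\int_B\hat p\,dN_0\in[0,N_1(B)].$$
Call a block meeting $J$ *crowded* if it contains two or more incidental tumors, or if it contains one and the next block starts with another.

A block with $i\ge2$ incidental tumors has length at most $C\sqrt{i/m}$. So at least half of its $i-1$ gaps between such tumors are shorter than $C'/\sqrt m$. A crowded block with one incidental tumor also supplies such a gap. The number of incidental tumors in crowded blocks is thus at most a constant times the number of pairs of incidental tumors in $[j-1,j+2]$ at distance below $C'/\sqrt m$. The expected number of these pairs is $O((mp)^2/\sqrt m)=o(mp)$. Crowded blocks are therefore negligible.

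Any other block $[a,b)$ with an incidental tumor has just one, at $a$, and $\hat p(b)=0$. By (2.1) and (4.3), uniformly over these blocks,
$$\hat p(s)=(1+o(1))\,h\cdot(b-s)+O(\ell/m),\qquad a\le s<b.\tag{5.3}$$
In particular $\hat p>0$, except on a final stretch of length $O(\ell/m)$. By (3.1), $M(a)=1/\hat p(a)-1$. After $a$, we have $dM=-dN_0$ while $\hat p>0$, and $dM\ge-dN_0$ thereafter. Since $M\ge0$ and $M(b-)=0$, we get, with $L=b-a$,
$$1/\hat p(a)=N_0[a,b)+O(\ell)=(1+o(1))mkL+O(\ell).$$
Multiplying by (5.3) at $s=a$ gives $mkhL^2\to1$. Consequently
$$\int_{[a,b)}\hat p\,dN_0=(1+o(1))\,mkhL^2/2\to1/2.$$
So each such block has $\hat K$-mass $1/2+o(1)$, and at most two of them cross the ends of $J$. Hence $\int_Jw\,d\hat K=\frac12\int_Jw\,dN_1+o_p(mp)$. Since $\rho(0+)=1/2$, this proves (a). ∎

## 6. Estimation of $F_1$ and $F_2$

In Model A, choose the unit of time so that $t$ is an integer and $\tau\ge t+5$. Then (H) holds with $\tau_n=t+1$, and $[0,t)$ is a finite union of windows.

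**Theorem 6.1.** *In Model A,*
$$\hat F_2(t)-\tilde F_2(t)=(1+o_p(1))\,S_2(t)\int_0^t\rho(\lambda_n)\,p\,k\,ds.$$
*The integral is of exact order $\min\{\varepsilon_n,\ n^{-2/3}\varepsilon_n^{-1/3}\}$. In particular, $\sqrt n(\hat F_2-\tilde F_2)(t)\to_p0$ if and only if $\sqrt n\,\varepsilon_n$ has no limit point in $(0,\infty)$.*

*Proof.* On $\Omega_n$ the jumps of $\hat\Lambda$ and $\tilde\Lambda$ in $[0,t]$ are $O(1/n)$. So (3.2) gives
$$\log\frac{\tilde S_2(t)}{\hat S_2(t)}=(1+o(1))\int_0^t\frac{d\hat K}m.$$
Apply Theorem 5.1 on each window with $w=m(j)/m$. The order follows from $\lambda_n\asymp\sqrt n\,\varepsilon_n$ and $\rho(\lambda)\asymp\min(1,\lambda^{-4/3})$. ∎

Let $X$ be the centered normal limit of $\sqrt n(\tilde F_2-F_2)(t)$; see [3].

**Theorem 6.2.** *Assume Model A.*

*(a) If $\sqrt n\,\varepsilon_n\to0$, then $\sqrt n(F_1^*-F_1)(t)\to_dX$ for both estimators.*

*(b) Suppose $\sqrt n\,\varepsilon_n\to\theta\in(0,\infty)$. Put*
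$$\lambda(s)=\theta\pi(s)S_2(s)\sqrt{g(s)/f_2(s)},\qquad b_\theta=\theta S_2(t)\int_0^t\rho(\lambda(s))\pi(s)k(s)\,ds>0.$$
*With $\lambda=\lambda(t)$, and with $V_\lambda$ and $\tilde V_\lambda$ independent of $X$,*
$$\begin{aligned}
\sqrt n(\hat F_2-F_2)(t)&\to_dX+b_\theta,\\
\sqrt n(\hat F_1-F_1)(t)&\to_dX+b_\theta+\sqrt{f_2(t)/g(t)}\,(V_\lambda-\lambda),\\
\sqrt n(\tilde F_1-F_1)(t)&\to_dX+\sqrt{f_2(t)/g(t)}\,(\tilde V_\lambda-\lambda).
\end{aligned}$$

*(c) If $\sqrt n\,\varepsilon_n\to\infty$, then for both estimators*
$$(n/\varepsilon_n)^{1/3}(F_1^*-F_1)(t)\to_d\{4\pi(t)S_2(t)f_2(t)/g(t)\}^{1/3}Z.$$

*Proof.* Write
$$F_1^*-F_1=(1-p^*)(F_2^*-F_2)+S_2\,(p^*-p).$$
Theorem 6.1 determines the first term, which is always $O_p(n^{-1/2})$. For the second, use Lemma 4.2 in case (a), where $\delta=o(n^{-1/2})$. In case (b) use Lemma 5.2 and $S_2p/\lambda_n=\sqrt{f_2/(ng)}$. In case (c) use Lemma 5.3 and $\delta\gg n^{-1/2}$. ∎

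Call the second moment of a limit law, minus $EX^2$, its *excess*.

**Corollary 6.1.** *In case (b), the MLE of $F_2(t)$ has strictly positive excess for every $\theta$. For $F_1(t)$, the ratio of the excess of the MLE to that of the WLS estimator tends to $1/(2\sqrt2)$ as $\theta\to0$ with $\pi$ fixed. There are also choices of $\pi$ for which this ratio exceeds one.*

*Proof.* The first excess is $b_\theta^2$. As $\theta\to0$, both $b_\theta$ and $\lambda$ are of order $\theta$. By Lemma 5.1, the two excesses for $F_1(t)$ are $f_2(t)/g(t)$ times $\lambda/3+O(\theta^2)$ and $2\sqrt2\,\lambda/3+O(\theta^2)$, respectively. For the last claim, keep $\theta$ fixed, keep $\pi$ fixed on $[0,t/2]$, and let $\pi(t)\to0$. Then $b_\theta$ stays away from zero while $\lambda\to0$. ∎

## 7. Smooth functionals

We turn to the time between onset and death. Since $F_1^*-F_2^*=S_2^*p^*$ and $mk=ngS_2$, equation (2.2) gives
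$$\begin{aligned}
\int_0^T(F_1^*-F_2^*)\,ds={}&\frac1n\int_0^T\frac{dN_1}g-\frac1n\int_0^T\frac{dK}g+\int_0^T(S_2^*-S_2)p^*\,ds\\
&-\frac1n\int_0^T\frac{p^*}g\,d(N_0-EN_0)-\frac1n\int_0^T\frac{d\Gamma}g.
\end{aligned}\tag{7.1}$$
On each window, $g(j)/g$ is a weight.

### 7.1. A rapidly lethal disease

Recall that $\mu_t=\int_0^t(F_1-F_2)\,ds=E(T_2\wedge t-T_1\wedge t)$. Let $\mu_t^*$ be its plug-in estimator, and put
$$\beta_n=\int_0^t\rho(\lambda_n)(F_1-F_2)\,ds,\qquad\sigma_n^2=\frac1n\int_0^t\frac{F_1-F_2}g\,ds.$$

The quantity $\sigma_n^2$ is the information bound. Indeed, replace $p$ by $p(1+u\varphi/\sqrt{n\varepsilon_n})$, with $\varphi$ Lipschitz and supported in $[0,t]$. This submodel stays within Model A and is locally asymptotically normal in $u$, with information $\int\varphi^2\pi S_2g$. It shifts $\sqrt{n/\varepsilon_n}\,\mu_t$ by $u\int\varphi\pi S_2+o(1)$. The supremum over $\varphi$ of the resulting variance bounds is $\int_0^t\pi S_2/g=\lim n\sigma_n^2/\varepsilon_n$. We therefore call $\mu_t^*$ *efficient* if $(\mu_t^*-\mu_t)/\sigma_n\to_dN(0,1)$.

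**Theorem 7.1.** *Assume Model A.*

*(a) We have $\tilde\mu_t/\mu_t\to_p1$ and $\hat\mu_t/\mu_t=1-\beta_n/\mu_t+o_p(1)$. Thus $\hat\mu_t/\mu_t\to_p1$ if and only if $\sqrt n\,\varepsilon_n\to\infty$. If $\sqrt n\,\varepsilon_n\to0$, then $\hat\mu_t/\mu_t\to_p1/2$.*

*(b) If $\sqrt n\,\varepsilon_n\to\infty$, then $\tilde\mu_t$ is efficient, and*
$$\hat\mu_t=\tilde\mu_t-(1+o_p(1))\beta_n+o_p(\sigma_n),\qquad\beta_n/\sigma_n\asymp(n\varepsilon_n^5)^{-1/6}.$$

*(c) The MLE $\hat\mu_t$ is efficient if and only if $n\varepsilon_n^5\to\infty$.*

*Proof.* Take $T=t$ in (7.1), and note that $\sigma_n\asymp\sqrt{\varepsilon_n/n}=o(\varepsilon_n)$. The first term has mean $\mu_t$ and variance $(1+o(1))\sigma_n^2$. It is asymptotically normal because $n\varepsilon_n\to\infty$. For the MLE, the second term is $-(1+o_p(1))\beta_n$ by Theorem 5.1.

In Lemma 4.3(a) we have $v\log^2n=o_p(n\varepsilon_n)$. This follows from $v\le1$ when $n\varepsilon_n\ge\ell$, and from $\eta\log^2n\to0$ otherwise. That lemma therefore gives $\int_0^tp^*=O_p(\varepsilon_n)$. It also shows that the fourth term, and the second term for the WLS estimator, are $o_p(\varepsilon_n)$. If $\sqrt n\,\varepsilon_n\to\infty$, these two terms are $o_p(\sigma_n)$, by Lemmas 4.2 and 4.3(b),(c).

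Since $\tilde S_2/\hat S_2$ is nondecreasing, Theorem 6.1 gives $\sup_{[0,t]}|S_2^*-S_2|=O_p(n^{-1/2})$. So the third term is $O_p(\varepsilon_nn^{-1/2})=o_p(\sigma_n)$. The fifth is $O_p(\delta^2)=o_p(\sigma_n)$, by partial integration and Lemma 4.2.

Parts (a) and (b) now follow from Theorem 5.1(b). Along a subsequence with $\sqrt n\,\varepsilon_n$ bounded, (a) shows that the error of the MLE is of exact order $\varepsilon_n\gg\sigma_n$. Together with (b), this proves (c). ∎

### 7.2. A fixed distribution

In Model B, $S_1(s)=e^{-hs}(1-p_0e^{-\gamma s})$ is a survival function whenever $p_0\le h/(h+\gamma)$. Let $\mu=E(T_2-T_1)$. As in [9], we estimate moments by integrating up to the largest observation:
$$\mu^*=\int_0^{\max Y_i}(F_1^*-F_2^*)\,ds.$$

**Theorem 7.2.** *In Model B, put $\kappa=(h+\gamma)/(h+k+2\gamma)$. Then $\tilde\mu-\mu=O_p(n^{-1/2})$, whereas*
$$n^\kappa(\hat\mu-\mu)\to_p-\frac{2p_0^{1-2\kappa}(h/k)^\kappa}{h+k+2\gamma}\int_0^\infty\lambda^{2\kappa-1}\rho(\lambda)\,d\lambda\ \in(-\infty,0).$$
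*As $h,k,\gamma$ vary, $\kappa$ ranges over $(1/3,1/2)$.*

*Proof.* The range of $\kappa$ follows from $0<h<k<h+\gamma$. Take
$$\tau_n=\lceil(\log n+\log\log n)/(h+k+\gamma)\rceil.$$
Then (H) holds for small $p_0$, and $mp\ge c/\log n$ on $[0,\tau_n]$. With probability tending to one, there is no incidental tumor after $\tau_n-1$. In that case, on $\Omega_n$, Lemma 4.1(a) and (3.3) show that $p^*$ and $\Gamma$ vanish from $\tau_n$ on. We may then use (7.1) with $T=\tau_n$, and extend its first integral to infinity. The first term has mean $\mu$ and variance at most $n^{-1}\int_0^\infty(F_1-F_2)/g$. This is $O(1/n)$, because $k<h+\gamma$.

*Bounds on single windows.* For $J=[j,j+1)$ put
$$s_j=\frac{\sqrt{m(j)p(j)}}{n\,g(j)}\asymp n^{-1/2}e^{-(h+\gamma-k)j/2},\qquad 
X_j=\frac{|U|+\int_J\Gamma\,ds+\tilde K(J)}{\sqrt{m(j)p(j)}}+\frac{\int_Jp^*ds}{p(j)}.$$
If $\lambda_n(j)\ge1$, then $\delta\le Cp$ and $mp\ge c\sqrt m$, so Lemmas 4.2 and 4.3(b),(c) give $\bar EX_j\le C$. If $\lambda_n(j)<1$, then $j\ge c\log n$. In this case Lemma 4.3(a) gives $X_j\le C\ell^2$ on $\Omega_n$, because $N_1(J^+)\le C(mp+\ell)$ and $c/\log n\le mp\le C\sqrt m$. Hence
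$$\sum_js_jX_j=O_p(n^{-1/2}).\tag{7.2}$$
This bounds the fourth term of (7.1), the fifth after partial integration, and the second for the WLS estimator. The same lemmas give
$$\bar E\hat K(J)\le Cmp\min(1,\lambda_n^{-4/3})\le C\sqrt m.\tag{7.3}$$

*The third term.* Put $L_j=\sup_{s\le j+1}|\log(S_2^*/S_2)(s)|$. On $\Omega_n$, $\tilde\Lambda(s)-hs$ equals the martingale
$$\int_0^s1_{\{R\ge m/2\}}R^{-1}(dN_2-Rh\,du),$$
whose variance is at most $C/m(s)$. Also on $\Omega_n$,
$$|\log\tilde S_2+\tilde\Lambda|\le C/m,\qquad0\le\log(\tilde S_2/\hat S_2)(s)\le C\int_0^sd\hat K/m.$$
Doob's inequality and (7.3) give $\bar EL_j\le Cm(j)^{-1/2}$. Hence $\max_jL_j\to_p0$. Moreover,
$$Q_n=\sum_j\sqrt{m(j)p(j)}\,L_j=O_p(1),$$
since $\sum_j\sqrt{p(j)}<\infty$. As $S_2=mk/(ng)$, the third term is at most $CQ_n\sum_js_jX_j$ in absolute value, with probability tending to one. By (7.2) it is $O_p(n^{-1/2})$.

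This proves the assertion for $\tilde\mu$, and shows that
$$\hat\mu-\mu=-\frac1n\int_0^{\tau_n}\frac{d\hat K}g+O_p(n^{-1/2}).$$

*The leading term.* With $\alpha=\gamma+(h+k)/2$,
$$\lambda_n(s)=p_0\sqrt{nk/h}\;e^{-\alpha s},\qquad S_2(s)p(s)=p_0\{\lambda_n(s)/\lambda_n(0)\}^{2\kappa}.$$
Let $t_n$ solve $\lambda_n(t_n)=1$. By (7.3), the contribution of window $j$ to $n^{\kappa-1}\int d\hat K/g$ has $\bar E$-expectation at most
$$C\min\{\lambda_n(j)^{2\kappa},\ \lambda_n(j)^{2\kappa-4/3}\}\le Ce^{-c|j-t_n|}.$$
The same bound holds for $n^\kappa\int_J\rho(\lambda_n)S_2p\,ds$. Theorem 5.1 applies to the windows within any fixed distance of $t_n$. Therefore
$$\frac1n\int_0^{\tau_n}\frac{d\hat K}g=\int_0^\infty\rho(\lambda_n)S_2p\,ds+o_p(n^{-\kappa}).$$
The substitution $\lambda=\lambda_n(s)$ gives the stated limit. It is finite and nonzero by Theorem 5.1(b). ∎

## 8. Concluding remarks

When onset and death are close, each of the positions taken in [9] and [19] is partly right. For $F_1$ at a point, Corollary 6.1 confirms the advantage of the MLE anticipated in [9], at the lower end of the critical regime. For $F_2$, the Kaplan–Meier estimator has the better limit throughout that regime. For the mean time from onset to death, the MLE can lose efficiency, ratio-consistency or the root-$n$ rate in situations where the WLS estimator retains them.

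The losses have a single cause. Both estimators satisfy the balance equation (2.2), but the surplus $\Gamma$ of incidental tumors leaks away at a rate of about $h$ under least squares and about $h/\hat p$ under maximum likelihood.

Our comparisons concern limit laws, and not finite-sample risks. The proofs use a small prevalence, so they do not cover general fixed pairs $(F_1,F_2)$, including those simulated in [9]. Theorem 7.2 concerns the versions of the estimators fixed in Section 2, and other choices of the undetermined values of $F_1$ may change the contribution of the far tail.
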